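# Statistical Mechanics of Paraphrase: A Two-Thirds Law for Near-Optimal Semantic Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Can's model of semantic compression, a message is a sum of word embeddings and a summary is a shorter sum that lands near it. Replica symmetric theory predicts a first-order transition from a unique summary to many paraphrases. We prove that this transition does not exist. We take the embedding dimension and both lengths proportional to the lexicon size $N$, with compression ratio strictly between 0 and 1. The order parameter meant to detect paraphrases then vanishes at zero temperature. Yet summaries that differ in a fixed fraction of their words come within $\varepsilon N$ of the minimal distortion, for every $\varepsilon>0$. Both statements hold for any deterministic lexicon of operator norm $O(\sqrt N)$ to which Gaussian noise is added. For independent Gaussian embeddings we find the law that replaces the transition. At every point of the phase diagram, for small $\varepsilon$, the number of summaries within $\varepsilon N$ of the optimum is $\exp(\Theta(\varepsilon^{2/3})N)$, and such summaries occur at every small distance scale. For noisy structured lexica, the upper bound on the exponent holds up to a logarithm. The proofs use no formula for the free energy.

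## I. Introduction

Two people who retell a story rarely choose the same words. The gist of a text outlasts its wording in memory [1, 2], and the freedom of wording that remains once the meaning is fixed has been estimated with language models [3]. A theory of summarization should therefore say how many summaries are nearly as good as the best one.

Can [4] made this a question about a disordered system. Words are random vectors, a message is the sum of its words, and distortion is squared Euclidean distance. The replica symmetric (RS) solution has two phases separated by a first-order line. In one, the best summary is unique. In the other, an order parameter $\Delta$ stays positive at zero temperature, which is read as the appearance of paraphrases. Ref. [4] notes that this solution has negative entropy almost everywhere. It leaves open whether the transition is real, how many paraphrases there are, and what changes when the embeddings have structure.

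Spin glass theory suggests where to look. Thouless, Anderson and Palmer [5] argued that the entropy of the Sherrington–Kirkpatrick model vanishes like $T^2$. Palmer and Pond [6] tied the scarcity of cheap spin flips to stability, an idea now called marginal stability [7]. The exponent we prove is the one these arguments suggest.

On the rigorous side, Auffinger, Chen and Zeng [8] showed that the zero-temperature Parisi measure of a mixed $p$-spin model has infinite support. For even models this gives near-ground states at infinitely many overlaps [8, 9]. Their proof perturbs the minimizer of the Parisi formula. Can's Hamiltonian lies outside that class: it is a Hopfield model of reversed sign [10], on 0–1 variables with a length constraint. Free energy formulas for several neighboring non-convex models have recently been found [11–13], but we do not use them.

In this paper we show that $\Delta$ vanishes at zero temperature throughout the phase diagram, and that its vanishing does not signal a unique summary. This holds for every lexicon of bounded normalized operator norm, once Gaussian noise is added. For Can's random lexicon we then determine the entropy of near-optimal summaries up to constant factors, and show that they occur at all small scales.

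We rely on Panchenko's ultrametricity theorem [14, 15] and on the known description of cavity fields in Ruelle cascades [16, 17]. In place of a variational principle, we use a counting inequality that forbids negative entropy at every level of the hierarchy. It is proved with many replicas at a common overlap, a device borrowed from Subag [18].

## II. Mathematical Model of Paraphrase

**Assumption 1:** The message is a fixed vector $c\in\{0,1\}^N$ with $L$ ones. A *summary* is a vector $\bar c\in\{0,1\}^N$ with $\bar L$ ones. If $E$ is the $P\times N$ matrix of word embeddings, the distortion of the summary is
$$H(\bar c)=\frac1{2N}\,|E(c-\bar c)|^2 .$$

**Assumption 2:** $E=E^0+G$, where $G$ has independent standard Gaussian entries and $E^0$ is deterministic, with operator norm $\|E^0\|\le\Lambda\sqrt N$.

We call this a *noisy lexicon*. The case $E^0=0$ is the *random lexicon* solved in [4]. Since $\Lambda$ is arbitrary, the noise may be small compared with $E^0$. The assumption allows orthogonal embeddings and synonym groups of bounded size. It excludes a common mean vector as long as the words themselves.

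**Assumption 3:** $N\to\infty$ with $P/N\to\alpha$, $L/N\to\ell$ and $\bar L/N\to\bar\ell$, where $0<\alpha<\infty$ and $0<\bar\ell<\ell<1$.

Throughout, $K$ denotes a large constant that depends only on $\alpha,\ell,\bar\ell,\Lambda$ and may change from line to line. We write $A\lesssim B$ for $A\le KB$, and $A\asymp B$ if also $B\lesssim A$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, all other parameters being fixed.

## III. Statistical Mechanics of Paraphrase

Let $\langle\cdot\rangle$ be the Gibbs average over summaries at temperature $T=1/\beta$. Let $S_N(T)$ be the expected Shannon entropy of the Gibbs measure, divided by $N$. The order parameter of [4] is
$$\Delta_N(T)=\frac{\bar L}N-\frac1N\sum_i\mathbb E\langle\bar c_i\rangle^2 .$$

At finite $N$ the exact minimizer is almost surely unique, so the meaningful question concerns near-minimizers. Call a summary an **$\varepsilon$-paraphrase** if $H\le H_{\min}+\varepsilon N$, and let $\mathcal N(\varepsilon)$ be their number. The *distance* between two summaries is their Hamming distance divided by $N$.

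**Theorem 1 (no transition).** *For a noisy lexicon, under Assumptions 1–3, there is $K$ such that:*

*(a) $\limsup_N\Delta_N(T)\le KT$ for every $T>0$.*

*(b) For every $\varepsilon>0$, w.h.p. there are two $\varepsilon$-paraphrases at distance at least $1/K$.*

*(c) For every $0<\varepsilon\le1/K$, w.h.p. $\ N^{-1}\log\mathcal N(\varepsilon)\le K\big(\varepsilon\log\frac1\varepsilon\big)^{2/3}$.*

Part (a) rules out the phase with $\Delta>0$. Part (b) rules out macroscopic uniqueness, because the distance does not shrink with $\varepsilon$. For the random lexicon we remove the logarithm from (c) and prove the matching lower bound.

**Theorem 2 (two-thirds law).** *For the random lexicon, under Assumptions 1–3, there is $K$ such that for every $0<\varepsilon\le1/K$, w.h.p.*
$$\frac{\varepsilon^{2/3}}K\ \le\ \frac1N\log\mathcal N(\varepsilon)\ \le\ K\varepsilon^{2/3}.$$
*For every $0<T\le1/K$, all limit points of $S_N(T)$ lie in $[T^2/K,\,KT^2]$.*

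**Theorem 3 (paraphrases at every scale).** *For the random lexicon, under Assumptions 1–3, there is $K$ with the following property. For every $0<\delta\le1/K$, every $\varepsilon>0$ and every integer $k\ge2$, w.h.p. there are $k$ $\varepsilon$-paraphrases whose pairwise distances all lie in $[\delta/K,\delta]$.*

Theorem 1 is proved in Appendices A and B. Theorems 2 and 3 are proved in Appendices C–E.

### Special Case: Orthogonal Embeddings Without Noise

The noise in Theorem 1 cannot be dropped. Take orthogonal embeddings with $|E_i|^2/N\in[1,2]$, evenly spaced over the words of the message. This is the weighted Hamming model of [4]. The best summary keeps the heaviest words, and exchanging $\delta N$ of them costs at least of order $\delta^2N$. All $\varepsilon$-paraphrases therefore lie within distance $O(\sqrt\varepsilon)$ of the optimum. Rearranging the words nearest the cutoff gives $\exp(\Omega(\sqrt\varepsilon)N)$ of them. So both (b) and (c) fail, and any fixed amount of noise restores them.

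## IV. Order Parameters from the Cavity Method

This section explains the exponent. The precise statements are in the appendices.

Let $u=E(c-\bar c)/N$ be the error vector of a summary. After a small perturbation of the model, $|u|^2$ concentrates at a value $t$, and the overlaps $q=u^1\cdot u^2$ arrange the summaries in a tree. Let $\gamma(q)$ be $\beta/2$ times the distribution function of the overlap, and put $\chi(q)=\int_q^t\gamma$. Let $\bar d(q)$ be the distance between two summaries that branch at level $q$. Let $\bar h(q)$ be the mean entropy of one word given its cluster at that level. At every $q$ in the support of the overlap, we prove
$$\bar d(q)\asymp t-q,\qquad \chi(q)^2\le2\alpha\,\bar h(q).$$

The second relation is the counting inequality. Summaries in a cluster are closer in meaning than their distance would suggest, by a relative amount at least $2\chi/\alpha$. This is a large deviation of $G$, and it can occur only if there are enough candidate summaries. A monotonicity argument then compares $\bar h$ with $\bar d$, and the result is
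$$\gamma(q)\lesssim(t-q)^{-1/2}.$$
At the finest level of the tree $\gamma=1/(2T)$, so the entropy is $O(T^2)$.

The same estimate gives the lower bound. The cost of toggling a word evolves down the tree as a diffusion, with drift at most $\gamma$ away from zero. Suppose the tree has no branching between the scales $t-q=D_1$ and $t-q=D_2<D_1$. The drift is then too weak to clear the neighborhood of zero, and a fraction $\gtrsim\sqrt{D_1D_2}$ of the words is still undecided at scale $D_2$. At a branching level that fraction is of order $D_2$, so consecutive levels are comparable. The entropy is therefore of order $T^2$ and the excess distortion of order $T^3$. Eliminating $T$ gives the exponent $2/3$.

## V. Discussion

*Freedom of wording.* Random edits of the best summary produce only $\exp(O(\varepsilon\log\frac1\varepsilon)N)$ paraphrases. By Theorem 2, the random lexicon has far more. By Theorem 1(c), no structure allowed by Assumption 2 can improve on the exponent $2/3$.

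*What is not proved.* Our constants depend on the point of the phase diagram and may be extreme for small $\alpha$. We prove the lower bound of Theorem 2, and Theorem 3, only for the random lexicon. We do not exclude transitions in other quantities, such as the overlap between message and summary. We make no claim about finding paraphrases efficiently.

**In summary**, the predicted boundary between unique and paraphrastic compression is an artifact of replica symmetry. For the random lexicon, near-optimal summaries obey the same scaling law on both sides of it.

## Appendix A: Geometry and Perturbation

### 1. Change of variables

Put $\kappa_i=2c_i-1$ and $s_i=|c_i-\bar c_i|$. Multiply the $i$th columns of $E$, $E^0$ and $G$ by $\kappa_i$, which preserves Assumption 2. Write $E_i$ and $g_i$ for the new columns of $E$ and $G$. Then
$$H(s)=\tfrac N2|u|^2,\qquad u=Es/N .$$
With $a(s)=N^{-1}\sum_i\kappa_is_i$, the summaries are the $s\in\{0,1\}^N$ such that $a(s)=a_N:=(L-\bar L)/N$. For configurations $s^1,s^2,\dots$ write
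$$d_{lm}=|s^l-s^m|^2/N,\qquad \varrho_{lm}=|u^l-u^m|^2,\qquad q_{lm}=u^l\cdot u^m .$$

**Lemma 4.** *W.h.p. $\|G\|\lesssim\sqrt N$, and every nonzero $v\in\{0,\pm1\}^N$ satisfies, with $d=|v|^2/N$,*
$$|Ev|^2/N^2\asymp d,\tag{A1}$$
$$\mathcal D(v):=\frac PN\,d-\frac{Gv\cdot Ev}{N^2}\ \lesssim\ d^{3/2}\sqrt{\log(e/d)}.\tag{A2}$$

*Proof.* The norm bound is standard and gives the upper bound in (A1). The vector $Ev/|v|$ is a shifted standard Gaussian, so $\mathbb P(|Ev|^2\le\eta P|v|^2)\le(e\eta)^{P/2}$. For small $\eta$ this beats the $3^N$ choices of $v$.

For (A2), fix $k=|v|^2$ and put $x=2k\log(2eN/k)$. There are at most $e^{x/2}$ such $v$. Outside probability $2e^{-x}$, each satisfies $|Gv|^2\ge kP-2k\sqrt{Px}$ and $Gv\cdot E^0v\ge-\Lambda k\sqrt{2Nx}$. Sum over $k$. ∎

In particular $\varrho_{lm}\asymp d_{lm}$ and $a(s)\lesssim|u(s)|^2\lesssim1$. The exceptional event contributes $o(1)$ to the expectations below, because $\|G\|/\sqrt N$ has bounded moments.

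For any nonempty deterministic family $\mathcal T$ of tuples of summaries, $\min_{\mathcal T}\max_l|u(s^l)|$ is $N^{-1/2}$-Lipschitz in $G$. Hence
$$N^{-1}\min_{\mathcal T}\max_lH(s^l)\ \text{ is within }o(1)\text{ of its mean w.h.p.}\tag{A3}$$

Let $f_N(T)=-\frac TN\mathbb E\log Z$ be the free energy, and put
$$\Phi(T)=\frac1N\log\sum_{\text{summaries}}e^{-(H-H_{\min})/T}.$$
The Poincaré inequality gives $\operatorname{Var}\log Z=O(N)$, so $\Phi(T)$ also concentrates. Since $S_N=-f_N'$ is nondecreasing,
$$\mathbb E\Phi(T)=\frac{f_N(0)-f_N(T)}T\le S_N(T),\qquad \frac1N\log\mathcal N(\varepsilon)\le\frac\varepsilon T+\Phi(T).\tag{A4}$$

### 2. Perturbation

Let $\hat u=(u,1)/\sqrt{1+|u|^2}$, a unit vector in $\mathbb R^{P+1}$. For $p\ge1$ let $J_p$ be independent order-$p$ tensors with independent standard Gaussian entries. For parameters $x=(x_p)_{p\ge-2}$ in $[1,2]$, put
$$V(s)=N^{3/8}\sum_{p\ge1}2^{-p}x_p\,J_p\cdot\hat u^{\otimes p}+N^{3/4}\Big(x_0\hat u_{P+1}+x_{-1}a(s)+x_{-2}\frac{|s|^2}N\Big).$$
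The injective norm of $J_p$ is $O(p\sqrt N)$ in $L^2$. Regard $V$ as a function of $(u,a,|s|^2/N)$. Then $V$ and its first two derivatives are uniformly bounded by a random variable that is $O(N^{7/8})$ in $L^2$. In particular
$$\tilde u:=u-\tfrac TN\nabla_uV=u+o(1)\quad\text{uniformly in }s,\text{ w.h.p.}$$

**Lemma 5.** *Fix $\beta$, and consider the Gibbs measure proportional to $e^{-\beta H+V}$ times any deterministic weight on $\{0,1\}^N$. For independent uniform $x_p$, the following errors tend to zero in probability over $x$.*

*(i) $\mathbb E\langle|O-\mathbb E\langle O\rangle|\rangle$, for $O=\hat u_{P+1}$, $a(s)$ and $|s|^2/N$.*

*(ii) For each $n\ge2$ and $\psi_{lm}=(\hat u^l\cdot\hat u^m)^p$, the error in the Ghirlanda–Guerra identity*
$$\mathbb E\langle F\psi_{1,n+1}\rangle=\frac1n\mathbb E\langle F\rangle\,\mathbb E\langle\psi_{12}\rangle+\frac1n\sum_{l=2}^n\mathbb E\langle F\psi_{1l}\rangle,\tag{GG}$$
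*uniformly over functions $|F|\le1$ of $(G,s^1,\dots,s^n)$.*

*Proof.* The gradient of $\log Z$ in $G$ has norm at most $\beta\|E\|+N^{-1/2}\sup|\nabla_uV|$. Its gradient in $(J_p)$ has norm $O(N^{3/8})$. By the Poincaré inequality, $\log Z$ has fluctuations $O(\sqrt N)=o(N^{3/4})$, uniformly for $x_p\in[0,3]$.

This is the hypothesis of the standard derivation of (ii) in [15, §3.2]. That derivation uses only the constant self-overlap of $\hat u$ and Gaussian integration by parts in $J_p$.

For (i), $N^{-3/4}\log Z$ is convex in the relevant parameter. Its first derivative is $\langle O\rangle$, which is bounded, and its second is $N^{3/4}$ times the thermal variance of $O$. So the thermal variance vanishes on average over the parameter. Concentration of this convex function gives concentration of its derivative, again on average. ∎

We call a sequence $x=x(N)$ *good* if all these errors vanish along it. There are sets of parameters, of probability tending to one, from which every sequence is good.

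## Appendix B: Noisy Lexica

We prove Theorem 1. The basic tool is Gaussian integration by parts, with $\partial H/\partial G_{\mu i}=u_\mu s_i$.

### 1. The order parameter

Integration by parts gives
$$\frac1N\mathbb E\langle Gs\cdot u\rangle=\frac P{N^2}\mathbb E\langle|s|^2\rangle-\frac\beta{2N}\,\mathbb E\Big\langle\sum_i|s_i^1u^1-s_i^2u^2|^2\Big\rangle .$$
The left side and the first term on the right are bounded. Each site with $s_i^1\ne s_i^2$ contributes at least $\min(|u^1|^2,|u^2|^2)\gtrsim1$ to the sum. Hence $\mathbb E\langle d_{12}\rangle\le KT+o(1)$. Since $\Delta_N=\frac12\mathbb E\langle d_{12}\rangle$, this proves (a).

### 2. A two-replica identity

Let $U$ be a set of sites chosen independently of $G$. The values of $s_U$ partition the summaries into cells. Draw a cell with its Gibbs probability, and draw $s^1,s^2,s^3$ independently from the Gibbs measure restricted to it. Draw $s^4$ independently from the whole Gibbs measure.

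The pair $(s^1,s^2)$ has probability $e^{-\beta H(s^1)-\beta H(s^2)}/(Z\,Z_{\rm cell})$. With $v=s^1-s^2$, integration by parts in $Gv\cdot Ev$ gives
$$\mathbb E\,\mathcal D(v)=\beta\,\mathbb E[\mathcal A_1+\mathcal A_2-\mathcal A_3-\mathcal A_4],\qquad \mathcal A_l=\frac{v\cdot s^l}N\,(u^1-u^2)\cdot u^l.\tag{B1}$$
If $V$ is added, the last factor $u^l$ becomes $\tilde u^l$, so (B1) holds up to $o(1)$.

### 3. The upper bound on the count

Here we do not add $V$. Let $U$ consist of $n$ independent uniform sites, with $n$ uniform in $\{0,\dots,\lfloor\sqrt N\rfloor\}$. The pinning lemma [19] states that, for any law on $\{0,1\}^N$,
$$\mathbb E\|\operatorname{Cov}(s\mid s_U)\|_F^2=O(N^{3/2}).$$
It follows that $v\cdot z/N\to0$ in $L^2$ for $z=s^3$, $z=s^4$ and $z=(1,\dots,1)$. The first two cases make $\mathcal A_3$ and $\mathcal A_4$ negligible. The third says that $|s^1|^2-|s^2|^2=o(N)$, so $\mathcal A_1+\mathcal A_2=\frac12d_{12}\varrho_{12}+o(1)$. By Lemma 4,
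$$\beta\,\mathbb E d_{12}^2\le K\,\mathbb E\big[d_{12}^{3/2}\sqrt{\log(e/d_{12})}\big]+o(1).$$

Let $T$ be small, and let $d_T$ be a large constant multiple of $T^2\log(1/T)$. For every $d\in[0,1]$ we have $Kd^{3/2}\sqrt{\log(e/d)}\le\frac\beta2\max(d,d_T)^2$. Therefore $\mathbb Ed_{12}\le d_T+o(1)$.

Let $p_i$ be the probability of the less likely value of $s_i$ in the cell. Then $N^{-1}\sum_i\mathbb Ep_i\le\mathbb Ed_{12}$. The cell carries entropy $O(\sqrt N)$, so subadditivity and concavity of entropy give
$$S_N(T)\le d_T\log(e/d_T)+o(1)\le KT^2\log^2(1/T)+o(1).$$
Now (c) follows from (A4) with $T=\varepsilon^{1/3}\log^{-2/3}(1/\varepsilon)$.

### 4. Distant paraphrases

Fix a small $\delta$, and suppose (b) fails with $\delta$ in place of $1/K$. By (A3), there are $\varepsilon>0$ and a subsequence along which, w.h.p., all $\varepsilon$-paraphrases lie within distance $\delta$ of each other. Fix $T\le\min(1,\varepsilon)$ and add $V$ with good parameters. The summaries that are not $\varepsilon$-paraphrases have Gibbs mass at most $2^Ne^{-N+o(N)}$. We bound $\beta\,\mathbb E\langle d_{12}\rangle$ in two ways.

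*Upper bound.* Use (B1) with $U=\emptyset$. By Lemma 5(i),
$$\mathcal A_l=\tfrac14(d_{2l}-d_{1l})(\varrho_{2l}-\varrho_{1l})+o(1).$$
Hence, by (GG) with $F=d_{12}$ and $p=1$,
$$\mathbb E\langle\mathcal D(v)\rangle=\beta\,\mathbb E\langle d_{12}\varrho_{13}-\tfrac12d_{12}\varrho_{12}\rangle+o(1)=\tfrac\beta2\,\mathbb E\langle d_{12}\rangle\,\mathbb E\langle\varrho_{12}\rangle+o(1).$$
Since $d_{12}\le\delta$ w.h.p., Lemma 4 gives
$$\beta\,\mathbb E\langle d_{12}\rangle\le K\sqrt{\delta\log(e/\delta)}+o(1).\tag{B2}$$

*Lower bound.* Put $\Theta_i=T\log\big((1-\langle s_i\rangle)/\langle s_i\rangle\big)$. We first show that w.h.p. $|\Theta_i|\lesssim1$ for at least $N/2$ sites.

Call word $j$ *cheap* for a summary if $|E_j\cdot\tilde u|\le K$. We have $\sum_j(E_j\cdot\tilde u)^2\lesssim N$. So for large $K$, all but $\frac18\min(\bar\ell,1-\bar\ell)N$ words are cheap. A cheap word $i$ then has $\gtrsim N$ cheap partners $j$ with $\bar c_j\ne\bar c_i$, and exchanging $i$ with $j$ changes the log-weight by at most $K\beta$. For fixed $i$, each summary arises from at most $N$ such exchanges. Thus both values of $s_i$ have Gibbs probability at least $e^{-K\beta}$ times the probability that $i$ is cheap. The latter is at least $1/2$ for at least half of the sites, which proves the claim.

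Next, let $\omega_i$ be the unit vector along the optimal error vector of the instance with $g_i$ replaced by $0$. It is independent of $g_i$. This replacement changes all energies by $O(\sqrt N)$, so that optimum is an $\varepsilon$-paraphrase of the original instance. If $\delta$ is small, (A1) then gives $u\cdot\omega_i\asymp1$ for every $\varepsilon$-paraphrase.

Suppose $|\Theta_i|\lesssim1$, and move $g_i$ to $g_i+y\omega_i$ with $y$ in a bounded range. All weights change by bounded factors. So the measure conditioned on $s_i=1$ stays concentrated on the original $\varepsilon$-paraphrases, and
$$\partial_y\Theta_i=\langle\tilde u\cdot\omega_i\mid s_i=1\rangle\asymp1 .$$
Hence $|\Theta_i|\le T$ for $y$ in an interval of length $\gtrsim T$, at bounded distance from $0$.

The coordinate $z_i=g_i\cdot\omega_i$ is standard Gaussian and independent of all the other disorder. Condition on the latter. If the preceding situation occurs for some value $z_i\in[-3,3]$, then $|\Theta_i|\le T$ has conditional probability $\gtrsim T$. By the claim, it occurs for at least $N/4$ sites in expectation. Therefore
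$$\mathbb E\langle d_{12}\rangle=\frac2N\sum_i\mathbb E\big[\langle s_i\rangle(1-\langle s_i\rangle)\big]\gtrsim T,$$
with a constant independent of $\delta$, $\varepsilon$ and $T$. For small $\delta$ this contradicts (B2). ∎

## Appendix C: Cavity Theory for the Random Lexicon

From now on $E^0=0$ and $T\le1$. We replace the length constraint by a penalty,
$$H_\lambda(s)=H(s)+\lambda N(a(s)-a_N)^2,$$
and study the Gibbs measure proportional to $e^{-\beta H_\lambda+V}$ on all of $\{0,1\}^N$. Here $\lambda$ is fixed and larger than a suitable constant. **No constant below depends on $T$ or $\lambda$.** W.h.p. this measure concentrates on
$$\{H_\lambda\le H_{\min}+TN\},\quad\text{where }|a-a_N|\lesssim\lambda^{-1/2}.\tag{C1}$$

### 1. The limiting process

Let $I$ consist of two sites of each sign $\kappa$. The *cavity measure* is the Gibbs measure conditioned on $s_I=0$. It does not involve $(g_i)_{i\in I}$. Take parameters $x$ that are good for it. Pass to a subsequence along which, under the cavity measure, $|u|^2\to t$ and $a\to a_*$ in probability and the array $(q_{lm})$ converges in law. We call this a *limit*.

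Since $\hat u^l\cdot\hat u^m=(1+q_{lm})/(1+t)+o(1)$, the limiting array satisfies (GG) for all bounded functions $\psi$ of one overlap. Such an array is nonnegative and ultrametric. Its law is determined by that of $q_{12}$, and it is a limit of Ruelle cascades ([14]; [15, Ch. 2]).

Let $\zeta$ be the distribution function of $q_{12}$. Let $\mathcal Q\subset[0,t]$ be its support and $q_*=\max\mathcal Q$. Put
$$b=\beta/2,\qquad\gamma=b\zeta,\qquad\chi(q)=\int_q^t\gamma,\qquad\theta_\pm=\frac\alpha2\pm2\lambda(a_*-\ell+\bar\ell).$$
Let $\Psi$ solve the Parisi equation
$$\partial_q\Psi+\tfrac12\big(\partial_y^2\Psi+\zeta(q)(\partial_y\Psi)^2\big)=0,\qquad\Psi(t,y)=\log\cosh by,\tag{C2}$$
and put $M=\partial_y\Psi/b$. For each sign, let
$$dY_q=\gamma(q)M(q,Y_q)\,dq+dB_q,\qquad Y_0=y_\pm:=\theta_\pm-\chi(0).$$
The function $\Psi$ is even, convex and smooth in $y$, and it depends continuously on $\zeta$ together with its $y$-derivatives. Also $|M|<1$, and $M_q:=M(q,Y_q)$ is a martingale with $dM_q=\partial_yM\,dB_q$ [20].

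We will also need
$$\partial_yM\ge\gamma(q)(1-M^2).\tag{C3}$$
Equality holds at $q=t$. On an interval where $\zeta=m>0$, the function $F=e^{m\Psi}$ solves the backward heat equation, and (C3) reads $F''\ge m^2b^2F$. The heat flow preserves this inequality. Going backward across a jump of $\zeta$ only weakens (C3), and where $\zeta=0$ it is convexity. General $\zeta$ follows by approximation from above.

Unless a sign is specified, expectations over $Y$ average the two signs with weights $\ell$ and $1-\ell$. Let $h(m)$ be the entropy of a $\pm1$ variable with mean $m$. Define the continuous positive functions
$$\bar d(q)=\tfrac12\mathbb E(1-M_q^2),\qquad\bar h(q)=\mathbb E\,h(M_q).$$

**Lemma 6.** *In a limit, under the full Gibbs measure, $|u|^2\to t$, $a\to a_*$, and the overlaps have the law above. For $i\in I$, the spins $\tau_i^l=1-2s_i^l$ and the fields $X_i^l=g_i\cdot u^l-\alpha s_i^l+\theta_{\kappa_i}$ converge jointly with the overlaps, and the limit is as follows.*

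- *Given the overlaps, different sites are independent.*
- *At site $i$ we have $X_i^l=Y_t^l$. Here the $Y^l$ are copies of $Y$ started at $y_{\kappa_i}$ that branch along the tree: $Y^l$ and $Y^m$ agree until time $q_{lm}$ and then evolve independently.*
- *Given the fields, the spins are independent with means $\tanh bX_i^l$.*

*Moreover, the Gibbs mean of $\tau_i$ given all other spins is $\tanh bX_i+o(1)$ in probability.*

*Proof.* Let $s'$ be $s$ with the coordinates in $I$ set to zero. We have $g_i\cdot g_j/N\to\alpha\delta_{ij}$ for $i,j\in I$. With the derivative bounds on $V$, Taylor expansion shows that the ratio of the weights of $s$ and $s'$ is
$$\exp\Big(-\beta\sum_{i\in I}s_i\big[g_i\cdot\tilde u(s')+\tfrac\alpha2+2\lambda\kappa_i(a(s')-a_N)\big]+o(1)\Big),$$
uniformly in $s$, w.h.p. So the law of $s'$ is the cavity measure reweighted by $\prod_{i\in I}(1+e^{-\beta[\cdots]})$. This factor is at least one and has bounded moments in $(g_i)_{i\in I}$. Hence events of vanishing cavity probability remain negligible, and the bracket equals $X_i+o(1)$. This gives the statements about spins given fields.

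Given the cavity system, the fields $g_i\cdot\tilde u$ are Gaussian, independent for different $i$, with covariance $q_{lm}+o(1)$. Truncating the reweighting factor and approximating the inverse normalization by polynomials shows that reweighted averages are continuous in the law of the overlap array.

We now use the reweighting property of cascades ([16, 17]; [15, Ch. 4]). Attach independent Gaussian fields $X_i$, with means $\theta_{\kappa_i}$ and covariance $q_{lm}$, to the cascade. Reweight by $\exp\sum_i\phi(X_i)$, where $\phi$ is smooth with bounded derivatives. Then the overlaps keep their law. Given the overlaps, the $X_i$ are the endpoints of independent branching diffusions
$$dX=\zeta\,\partial_x\tilde\Psi\,dq+dB,$$
where $\tilde\Psi$ solves the equation in (C2) with terminal value $\phi$. For finitely supported $\zeta$ this is the Bolthausen–Sznitman invariance combined with Girsanov's theorem. Both sides are continuous in $\zeta$.

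In our case $\phi(x)=\log(1+e^{-2bx})$, and
$$\tilde\Psi(q,x)=\Psi(q,x-\chi(q))-bx+\tfrac b2\chi(q)+\log2 .$$
So $X_q-\chi(q)$ is the process $Y_q$. ∎

Sites of equal sign are exchangeable, and two cavity sites are conditionally independent. A second-moment computation therefore gives a **law of large numbers**. For $k$ replicas, the empirical law of $(s_i^1,\dots,s_i^k)$ over $i\le N$ is within $o(1)$, in probability, of the law that Lemma 6 assigns to their overlaps. That law is continuous in the overlaps. In particular $d_{12}-\bar d(q_{12})\to0$.

### 2. Self-consistency

**Lemma 7.** *In a limit, $t\asymp1$, $\chi(0)\le\alpha/2$ and $|y_\pm|\lesssim1$. For every $q\in\mathcal Q$,*
$$t-q\asymp\bar d(q),\qquad 2(t-q)\le\big(\alpha-2\chi(q)\big)\,\bar d(q).\tag{C4}$$

*Proof.* By (C1), $a_*$ is close to $\ell-\bar\ell$, so (A1) gives $t\asymp1$. The first relation in (C4) is the limit of $\varrho_{12}\asymp d_{12}$.

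For the second, start from the identity
$$\varrho_{12}=\frac1N\sum_i(s_i^1-s_i^2)\,g_i\cdot(u^1-u^2).$$
By exchangeability and the bound on $\|G\|$, each summand is bounded in $L^2$. Multiply by a bounded continuous function of $q_{12}$ and apply Lemma 6. For $\zeta$-almost every $q$ this gives
$$2(t-q)=\alpha\bar d(q)-\mathbb E(M_t-M_q)(Y_t-Y_q).$$
By Itô's formula and (C3), the last expectation equals
$$\int_q^t\mathbb E\big[\partial_yM(r,Y_r)+\gamma(r)(M_r^2-M_q^2)\big]dr\ \ge\ \chi(q)\,\mathbb E(1-M_q^2).$$
This proves (C4), on all of $\mathcal Q$ by continuity. At $q=\min\mathcal Q$ it gives $\chi(0)\le\alpha/2$.

Consequently $|Y_t-\theta_\pm-B_t|\le\alpha$. By Lemma 6,
$$a_*=\ell\,\mathbb E_+\frac1{1+e^{\beta Y_t}}-(1-\ell)\,\mathbb E_-\frac1{1+e^{\beta Y_t}} .$$
Recall that $\theta_++\theta_-=\alpha$. If $\theta_+$ were very large, the right side would be close to $-(1-\ell)$. If it were very negative, the right side would be close to $\ell$. Both statements are uniform in $\beta\ge1$, and both contradict $a_*\approx\ell-\bar\ell$. So $|y_\pm|\lesssim1$. ∎

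### 3. Entropy

Let $\pi_k^q$ be the law of $k$ spins that are independent with mean $M_q$, given $M_q$. Their sum is a sufficient statistic for $M_q$, so
$$\operatorname{Ent}(\pi_k^q)\le k\bar h(q)+\log(k+1).\tag{C5}$$

We also need that any number of replicas can branch near a given level. Let $W=(q-\eta,q+\eta)$ with $q\in\mathcal Q$, and suppose $n$ replicas have all their overlaps in $W$. By ultrametricity, a new replica fails to join them only if $q_{1,n+1}\le q-\eta$, or $q_{l,n+1}\ge q+\eta$ for some $l\le n$. By (GG), this has conditional probability at most $\mathbb P(q_{12}\notin W)$. Hence, in the limit,
$$\mathbb P(q_{lm}\in W\text{ for all }l<m\le k)\ge\mathbb P(q_{12}\in W)^{k-1}>0.\tag{C6}$$

**Lemma 8.** *In a limit:*

*(i) $\chi(q)^2\le2\alpha\bar h(q)$ for every $q\in\mathcal Q$.*

*(ii) All limit points of the expected Gibbs entropy per site lie in $[\bar h(t),\bar h(q_*)]$.*

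*Proof.* (i) Fix $k$. In this part, $o(1)$ denotes errors that vanish as $N\to\infty$ and then $\eta\to0$. By (C6), the law of large numbers and (C4), with probability bounded below in $N$ there are $s^1,\dots,s^{2k}$ with two properties. Their empirical law is within $o(1)$ of $\pi_{2k}^q$, and the vectors $v_j=s^{2j-1}-s^{2j}$ satisfy
$$\sum_{j\le k}|Gv_j|^2\le N^2k\big[(\alpha-2\chi)\bar d+o(1)\big].$$

The number of tuples with the first property is at most $\exp N(\operatorname{Ent}(\pi_{2k}^q)+o(1))$. For each of them, the Gram matrix of the $v_j$ is $Q=N(\bar d\,\mathrm{Id}+o(1))$. The lower tail bound for Gaussian quadratic forms [21] is
$$\mathbb P\Big(\sum_j|Gv_j|^2\le P\operatorname{tr}Q-z\Big)\le\exp\Big(-\frac{z^2}{4P\|Q\|_F^2}\Big).$$
So the second property has probability at most $\exp(-N(k\chi^2/\alpha-o(1)))$. The union bound and (C5) force
$$k\chi^2/\alpha\le2k\bar h(q)+\log(2k+1).$$
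Let $k\to\infty$.

(ii) Entropy is at least the sum of the entropies of single spins given all the others. With the last statement of Lemma 6, this gives the lower bound.

For the upper bound, fix $k$ and a non-atom $q<q_*$ of the overlap law. Draw replicas $s^0,\dots,s^n$ and let $\mathcal J=\{l\ge1:q_{0l}>q\}$. By (GG), the $l$th replica falls in $\mathcal J$ with conditional probability at least $(1-\zeta(q))/l$. So $|\mathcal J|\ge k$ with probability close to one for large $n$.

Given the disorder, $s^0$ is independent of $s^1,\dots,s^n$, so conditioning on them does not change its entropy. Revealing $\mathcal J$ costs at most $n\log2$. The remaining entropy is at most the sum over $i$ of the entropy of $s_i^0$ given the spins $s_i^l$ of the first $k$ members of $\mathcal J$. These $k+1$ replicas have all their overlaps in $(q,q_*]$.

Let $N\to\infty$, then $n\to\infty$, then $q\uparrow q_*$. The entropy per site is at most
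$$\operatorname{Ent}(\pi_{k+1}^{q_*})-\operatorname{Ent}(\pi_k^{q_*})\le\frac{\operatorname{Ent}(\pi_{k+1}^{q_*})}{k+1},$$
where the inequality uses exchangeability. Apply (C5) and let $k\to\infty$. ∎

## Appendix D: Low Temperature Analysis

We work in a fixed limit. It remains to show that $\bar h(q_*)\lesssim T^2\lesssim\bar h(t)$.

### 1. Shape of the field distribution

Fix a constant $\nu\ge1$ with $\nu\ge2|y_\pm|/t$, as Lemma 7 allows. Put $A(y)=\operatorname{artanh}M(q,y)$. By (C3), $A'\ge\gamma(q)$, and $A(0)=0$.

**Lemma 9.** *Let $q\ge t/2$. For either sign, the density of $|Y_q|$ has the form*
$$\rho(y)\cosh(\nu y)\cosh A(y),\qquad\text{with }\rho\text{ nonincreasing on }[0,\infty).$$
*If in addition $\gamma=\gamma(q)\ge4\nu$, $0<w\le1/\gamma$ and $A(w)\lesssim1$, then*
$$\bar h(q)\lesssim\Big(1+\log\frac1{\gamma w}\Big)\bar d(q).\tag{D1}$$

*Proof.* By Girsanov's theorem, Itô's formula and (C2), the law of $Y$ on $[0,q]$ has density proportional to
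$$\exp\Big(\zeta(q)\Psi(q,Y_q)-\int_{(0,q]}\Psi(r,Y_r)\,d\zeta(r)\Big)$$
with respect to Brownian motion started at $y_\pm$. This depends only on $|Y|$. So the density of $|Y_q|$ is proportional to
$$e^{-y^2/2q}\,\cosh(y_\pm y/q)\,e^{\zeta(q)\Psi(q,y)}\,F(y),$$
where $F(y)$ is the mean of $\exp(-\int\Psi\,d\zeta)$ over reflected Brownian bridges ending at $y$.

Two such bridges can be coupled in the order of their endpoints: run them backward and merge them when they meet. Since $\Psi$ increases in $|y|$, the function $F$ is nonincreasing. The ratio $\cosh(y_\pm y/q)/\cosh(\nu y)$ is nonincreasing. So is $e^{\zeta(q)\Psi}/\cosh A$, whose logarithmic derivative is $(\gamma-A')M\le0$. This proves the first claim.

For (D1), fix a sign. Since $1-M^2=\cosh^{-2}A$, the interval $[0,w]$ gives
$$\mathbb E(1-M_q^2)\gtrsim w\rho(w).$$
We have $h(M)\lesssim(1+A)(1-M^2)$. Put $A_0=A(w)+4\log(1/(\gamma w))$. The region $A\le A_0$ contributes $\lesssim(1+A_0)\,\mathbb E(1-M_q^2)$ to $\mathbb Eh(M_q)$.

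In the region $A>A_0$ we have $y>w$ and $(1+A)e^{-A}\lesssim e^{-A_0/4}e^{-\gamma y/2}$. Since $\cosh\nu y\le e^{\gamma y/4}$, this region contributes
$$\lesssim\rho(w)e^{-A_0/4}/\gamma\le w\rho(w).\qquad∎$$

### 2. Upper bound

**Lemma 10.** *For all $q<t$ we have $\gamma(q)\lesssim(t-q)^{-1/2}$. For small $T$, $\ t-q_*\lesssim T^2$ and $\bar h(q_*)\lesssim T^2$.*

*Proof.* The function $\gamma$ vanishes to the left of $\mathcal Q$ and is constant across its gaps. So it suffices to treat $q\in\mathcal Q$. Put $D=t-q$, which is positive by (C4). Write $\gamma=\gamma(q)$ and $\chi=\chi(q)$, so that $\gamma D\le\chi\le\alpha/2$.

The bound is immediate if $q<t/2$, if $\gamma<4\nu$, or if $\gamma^2D<1$. Assume that none of these holds, and set
$$\Gamma=\chi^2/D\ \ge\ \gamma^2D\ \ge\ 1,\qquad w=D/\chi .$$
Then $w\le1/\gamma$, $w^2\le D$ and $1/(\gamma w)\le\sqrt\Gamma$.

On $[q,q+w^2/2]$ the drift of $Y$ is at most $\gamma(q+D/2)\le2\chi/D=2/w$. Started from $w$, the process therefore hits $0$ in this interval whenever the Brownian increment is below $-2w$. This event has a universal probability $p_0>0$. Since $M(\cdot,0)=0$, optional stopping gives $M(q,w)\le1-p_0$, that is, $A(w)\lesssim1$.

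Now Lemma 8(i), (D1) and (C4) give
$$\Gamma D=\chi^2\le2\alpha\bar h(q)\lesssim(1+\log\Gamma)\,D .$$
Hence $\Gamma\lesssim1$, which proves the first claim.

At $q_*$ we have $\gamma=b$, so $t-q_*\lesssim T^2$. Since $\zeta=1$ on $[q_*,t]$, we also have $A(y)=by$ there. For small $T$, (D1) applies with $w=1/b$ and gives $\bar h(q_*)\lesssim\bar d(q_*)\lesssim T^2$. ∎

### 3. Lower bound and absence of wide gaps

Fix a constant $D_0>0$ with $D_0\le t/2$ and $D_0\le(8\nu)^{-2}$.

**Lemma 11.** *For small $T$ we have $\bar h(t)\gtrsim T^2$. If $\max(T^2,t-q_*)\le\delta\le D_0$, there is $q\in\mathcal Q$ with $\delta\lesssim t-q\le\delta$.*

*Proof.* Put
$$p(D)=\mathbb P\big(|Y_{t-D}|\le\sqrt D\big),\qquad\mathcal R=\{t-q:q\in\mathcal Q\}\cup\{D_0\}.$$
We use Aronson's lower bound [22] in the following form. If a diffusion with unit noise has drift at most $K/\sqrt\sigma$ during a time $\sigma$, its transition density is $\gtrsim\sigma^{-1/2}$ within distance $K\sqrt\sigma$ of its starting point.

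*Step 1: $p(D)\lesssim\bar d(t-D)$ for $0<D\le D_0$.* By Lemma 10, the drift on $[t-D,t-D/2]$ is $\lesssim D^{-1/2}$. From any $|y|\le\sqrt D$, the process thus hits $0$ with probability $\gtrsim1$. By optional stopping, $1-M(t-D,y)^2\gtrsim1$.

*Step 2: $p(D)\gtrsim D$ for $D\in\mathcal R\cap[T^2,D_0]$.* For $D=D_0$ this follows from Aronson's bound, since the starting point and the drift up to time $t-D_0$ are bounded.

Otherwise $q=t-D\in\mathcal Q$. The drift points away from $0$. So from $y>0$, the process ends above $y/2$ unless its Brownian part drops by $y/2$. Since $b\ge1/(2\sqrt D)$,
$$1-M(q,y)\le2e^{-y^2/8D}+2e^{-by}\lesssim e^{-y/(2\sqrt D)} .$$
By Lemma 9 and $\nu\le1/(8\sqrt D)$, for either sign,
$$\mathbb E\big[1-M_q^2;\ |Y_q|>\sqrt D\big]\lesssim\sqrt D\,\rho(\sqrt D)\le\mathbb P\big(|Y_q|\le\sqrt D\big).$$
Hence $\bar d(q)\lesssim p(D)$, and (C4) completes the step.

*Step 3: if $0<D_2\le D_1\le D_0$ and $\mathcal R$ misses $(D_2,D_1)$, then $p(D_2)\gtrsim\sqrt{D_2/D_1}\,p(D_1)$.* We may assume $\sigma=D_1-D_2>0$. On $[t-D_1,t-D_2)$ the function $\gamma$ is constant, and $\gamma\lesssim D_1^{-1/2}\le\sigma^{-1/2}$ by Lemma 10. Every point of $[-\sqrt{D_1},\sqrt{D_1}]$ lies within $\sqrt\sigma$ of $[-\sqrt{D_2},\sqrt{D_2}]$. By Aronson's bound, the process moves from the first interval into the second with probability
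$$\gtrsim\min\big(1,\sqrt{D_2/\sigma}\big)\ge\sqrt{D_2/D_1}.$$

*Conclusion.* Take $D_2=T^2$, and let $D_1$ be the smallest element of $\mathcal R$ that is at least $T^2$. Steps 2 and 3 give $p(T^2)\gtrsim T\sqrt{D_1}\ge T^2$. During the remaining time $T^2$ the drift moves $Y$ by at most $T/2$. So $\mathbb P(|Y_t|\le3T)\gtrsim T^2$, and $\bar h(t)\gtrsim T^2$.

For the second claim, let $D_2$ be the largest value of $t-q$ with $q\in\mathcal Q$ that is at most $\delta$. It exists because $t-q_*\le\delta$, and it is positive by (C4). Let $D_1$ be the smallest element of $\mathcal R$ that is at least $\delta$. By (C4) and the three steps,
$$D_2\gtrsim\bar d(t-D_2)\gtrsim p(D_2)\gtrsim\sqrt{D_1D_2}.$$
Hence $D_2\gtrsim D_1\ge\delta$. ∎

## Appendix E: Return to the Original Model

Any $s$ with $|a(s)-a_N|=\eta$ can be *rounded* to a summary by adding or deleting $\eta N$ words. By (A1), this changes $H$ by $\lesssim\sqrt\eta\,N$. For each value of $a$, a given summary arises from at most $\binom N{\eta N}\le e^{K\sqrt\eta N}$ configurations.

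Let $f_{N,\lambda}$ be the free energy of the model of Appendix C, averaged over $x$. Since $\mathbb E\sup|V|=o(N)$, rounding gives, for $T\le1$,
$$\limsup_N|f_N(T)-f_{N,\lambda}(T)|\le\sup_{\eta\ge0}\big(K\sqrt\eta-\lambda\eta^2\big)\lesssim\lambda^{-1/3}.\tag{E1}$$

### 1. Proof of Theorem 2

Every subsequence of a good sequence contains a limit. So Lemmas 8(ii), 10 and 11 apply at each small $T$. They show that the entropy per site of the penalized model, averaged over $x$, has all its limit points in $[T^2/K,KT^2]$. This entropy is bounded by $\log2$ and equals $-f_{N,\lambda}'(T)+o(1)$.

Integrate over the temperature, apply (E1), and let $\lambda\to\infty$. For small $T$ and all large $N$, we obtain
$$f_N(T/2)-f_N(T)\asymp T^3 .$$
Since $S_N=-f_N'$ is nonnegative and nondecreasing, this gives $S_N(T)\asymp T^2$ and $f_N(0)-f_N(T)\asymp T^3$. By (A4) and concentration, w.h.p.
$$T^2/K\le\Phi(T)\le\Phi(2T)\le KT^2 .$$

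The upper bound on $\mathcal N(\varepsilon)$ follows from (A4) with $T=\varepsilon^{1/3}$. For the lower bound, split the sum defining $\Phi(T)$ at excess energy $\varepsilon N$:
$$e^{N\Phi(T)}\le\mathcal N(\varepsilon)+e^{-\varepsilon N/(2T)}e^{N\Phi(2T)} .$$
Choose $T$ so that $\varepsilon=2KT^3$. The last term is then at most $1$, and $\mathcal N(\varepsilon)\ge e^{NT^2/K}-1$. ∎

### 2. Proof of Theorem 3

Given $\delta$, $\varepsilon$ and $k$, choose $T\le\varepsilon/4$ with $T^2$ much smaller than $\delta$, and then choose $\lambda$ large. From any subsequence, extract a limit. By Lemma 11 and (C4), there is $q\in\mathcal Q$ with
$$2\delta/K\le\bar d(q)\le\delta/2 .$$
By (C6) and the law of large numbers, with probability bounded below, $k$ replicas have all their distances as close as we wish to $\bar d(q)$. W.h.p. they also satisfy (C1).

Round them to summaries. If $\lambda$ is large enough, the resulting summaries are $(\varepsilon/2)$-paraphrases with pairwise distances in $[\delta/K,\delta]$.

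Apply (A3) to $H_{\min}$ and to the family of all $k$-tuples of summaries with such distances. It shows that a tuple of $\varepsilon$-paraphrases with these distances exists w.h.p. along the extracted subsequence. The original subsequence was arbitrary, so the theorem follows. ∎
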